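\documentclass[a4paper,12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\dv}{\mathrm{div}}

\title{Limits of posterior prediction in sparse high-dimensional linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Gaussian regression with $n$ observations, $p$ covariates, $s$ non-zero coefficients and known variance, the empirical Bayes predictive density of Martin and Tang has in-sample risk $O(s\log p/n)$. We ask how much of this guarantee survives when the covariates are sampled from an unknown distribution and prediction is at a new draw. Suppose that $s\to\infty$, $p\ge n$ and $s\log p=o(n)$. The squared Hellinger rate survives, but the Kullback--Leibler rate does not. If $p$ exceeds a fixed power of $s$, the worst-case Kullback--Leibler risk over distributions with Gaussian active covariates is of exact order $(s\log p)^2/n$, whereas another predictor attains $s\log p/n$. We then show that no data-free prior avoids the problem. For bounded covariates, with $p$ and the bound on the coefficients sufficiently large powers of $n$, the best worst-case risk among all proper priors is of order $(s\log p)^2/n$ when $s\le n^{1/3-\delta}$, for fixed $\delta>0$. When $s\ge n^{2/3+\delta}$ it is of order $\log n$, a level attainable without data, although the minimax risk tends to zero. Both lower bounds embed a nearly critical random graph in the covariate distribution.
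\end{abstract}

\section{Introduction}
\label{S:intro}

Let the data follow the regression model
\begin{equation}
\label{eq:reg}
y=X\beta^\star+z,\qquad z\sim\nm_n(0,I_n),
\end{equation}
where $\beta^\star\in\RR^p$ has at most $s$ non-zero entries and the error variance, being known, has been set to one. The rows of $X$ are independent draws from an unknown distribution $Q$. We wish to give a predictive density for the response $\tilde y$ at a further draw $\tilde x\sim Q$.

\citet{mt} build such a density from the empirical prior of \citet{mmw}. They bound its squared Hellinger risk by a multiple of $n^{-1}s\log(p/s)$, with no restriction on the size of $\beta^\star$ and no lower bound on sparse eigenvalues. That bound is in-sample, since $\tilde x$ is drawn from the empirical distribution $Q_n$ of the rows of $X$. Their out-of-sample theorem does use eigenvalue conditions, but they argue informally that replacing $Q_n$ by $Q$ should change little. As a benchmark they cite \citet{mj}, whose loss is Kullback--Leibler. So there are two natural ways to improve their result, by changing the averaging distribution and by strengthening the loss. We show that each is possible alone, and that making both changes costs exactly a factor $s\log p$.

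Earlier work gives little warning of this. In-sample posterior rates for arbitrary designs are in \citet{csv} and \citet{gvz}. Kullback--Leibler bounds for sparse priors, in the sequence model or with fixed designs, are in \citet{rockova} and \citet{zr}. For random design, averaging the Bayes predictive densities over sample sizes gives a general Kullback--Leibler bound \citep{barron,yang,catoni}, and \citet{mg} obtain distribution-free bounds with a non-Bayesian predictor. The closest negative result we know is in \citet[Appendix~B]{compton}. They show that model averaging with the uniform prior on two suitably chosen densities has a deviation bound that is quadratic, rather than linear, in the logarithm of the failure probability. Our results concern expected risk in the Gaussian linear model, the loss of efficiency can be a power of $n$, and the second lower bound holds for all proper priors at once.

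Write $\eps_n^2=n^{-1}s\log p$, and suppose $s\to\infty$, $p\ge n$ and $\eps_n\to0$. Theorem~\ref{thm:eb} constructs, for $p\ge s^{800}$, a distribution $Q$ and a large signal under which the oracle has risk $O(s/n)$ and the empirical Bayes predictive has Kullback--Leibler risk of order $n\eps_n^4$. This matches the upper bound in Theorem~\ref{thm:upper}. One might suspect the double use of the data, or the fractional likelihood. Theorem~\ref{thm:all} shows that removing them does not help. With covariates in $[-1,1]^p$, $p\ge n^2$, and coefficients bounded by some $B\ge n^{10}$, it gives a lower bound for every proper data-free prior and every likelihood power in $[n^{-1},1]$. For polynomial $p$ and $B$, that bound is sharp when $s\le n^{1/3-\delta}$ and when $s\ge n^{2/3+\delta}$. In the latter range every such posterior predictive has diverging worst-case risk, while the minimax risk vanishes.

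The idea is to make the posterior favor a wrong coefficient vector that fits all $n$ observations, by a factor exponential in $s\log p$. If the next observation refutes that vector, the loss is of order $s\log p$. But a fixed vector that is likely to survive $n$ observations is refuted by the next with probability only $O(1/n)$. We therefore let the wrong vectors be paths in a graph whose edges are gradually ruled out by the data. Near the percolation threshold, with constant probability just one path is left. It is long, and ruling out any of its edges refutes it. Expressing connectivity through linear equations is familiar from span programs \citep{kw}, and the role of pivotal edges is classical in percolation \citep{russo}.

Section~\ref{S:review} defines the predictive distributions. Section~\ref{S:theory} contains the upper bounds and the two lower bounds, and Section~\ref{S:discuss} discusses their scope. Standard tools and the proofs of two lemmas are in Appendix~\ref{S:app}.

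\section{Predictive distributions}
\label{S:review}

\subsection{Empirical prior}

Fix hyperparameters $a,c,\gamma>0$ and $\alpha\in(0,1)$. For a configuration $S\subseteq\{1,\dots,p\}$ such that $X_S$ has full column rank, let $\hat\beta_S$ be the least squares estimator and $\mathrm{RSS}_S$ its residual sum of squares. Sums over $S$ run over such configurations. The posterior $\Pi^n$ used by \citet{mt} has
\[
\pi^n(S)\propto w(S)\,e^{-\alpha\,\mathrm{RSS}_S/2},\qquad
w(S)=\binom{p}{|S|}^{-1}(cp^a)^{-|S|}\Bigl(\frac{\gamma}{\alpha+\gamma}\Bigr)^{|S|/2}.
\]
Given $S$, the vector $\beta_S$ is normal with mean $\hat\beta_S$ and covariance $(\alpha+\gamma)^{-1}(X_S^\top X_S)^{-1}$, and the other coefficients vanish. With $\ell_S(x)=x_S^\top(X_S^\top X_S)^{-1}x_S$, the predictive density at $x$ is
\begin{equation}
\label{eq:pred}
f_x^n=\sum_S\pi^n(S)f_x^n(\cdot\mid S),\qquad
f_x^n(\cdot\mid S)=\nm\Bigl(x_S^\top\hat\beta_S,\,1+\frac{\ell_S(x)}{\alpha+\gamma}\Bigr).
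\end{equation}

\subsection{Data-free priors}

Let $\Pi$ be any probability measure on $\RR^p$ and let $\alpha\in(0,1]$. For a finite collection $\D$ of observations $(x,y)$ and a set $F\subseteq\RR^p$, put
\[
W(\D;F)=\int_F\exp\Bigl\{-\frac\alpha2\sum_{(x,y)\in\D}(y-x^\top\beta)^2\Bigr\}\Pi(d\beta),\qquad W(\D)=W(\D;\RR^p).
\]
The posterior is $\Pi_\D(F)=W(\D;F)/W(\D)$, and the predictive density is
\[
f_x^{\Pi,\alpha}=\int\nm(x^\top\beta,1)\,\Pi_\D(d\beta).
\]
Ordinary Bayesian prediction is the case $\alpha=1$.

\section{Asymptotic properties}
\label{S:theory}

\subsection{Setup}

Throughout, $n\to\infty$ and
\begin{equation}
\label{eq:standing}
p\ge n,\qquad s\to\infty,\qquad \eps_n^2=n^{-1}s\log p\to0.
\end{equation}
In both lower bounds $\log p\asymp\log(p/s)$, so there $\eps_n$ has the same order as the rate of \citet{mt}. Inequalities are asserted for all large $n$. In statements about $f^n$, constants may depend on $(a,c,\gamma,\alpha)$. The value of $C$ may change between occurrences.

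Let $K$ denote Kullback--Leibler divergence and let $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. With $f_x^\star=\nm(x^\top\beta^\star,1)$, the risk of a predictor $\hat f$ at $(Q,\beta^\star)$ is
\[
r(\hat f)=\E\int K(f_x^\star,\hat f_x)\,Q(dx),
\]
where the expectation is over both $X$ and $y$.

Let $S^\star$ be the support of $\beta^\star$. Call $(Q,\beta^\star)$ \emph{regular} if $|S^\star|\le s$ and the law of $x_{S^\star}$ charges no proper linear subspace. The oracle predictor $f^m(\cdot\mid S^\star)$, based on $m\ge s$ observations, is then well defined, and we write $r_m^{\rm or}$ for its risk. The formula for the divergence between two normals gives $r_m^{\rm or}\lesssim\E\ell_{S^\star}(\tilde x)$. If $x_{S^\star}$ is a centered non-singular Gaussian vector, this expectation is at most $s/(m-s-1)$ for $m>s+1$.

For data-free priors we use a bounded class, so that no failure can be put down to arbitrarily large signals. Given $B\ge2$, define
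\[
\R(\hat f)=\sup\bigl\{r(\hat f):\ Q([-1,1]^p)=1,\ |S^\star|\le s,\ \|\beta^\star\|_\infty\le B\bigr\}.
\]
Both $\Pi$ and $\alpha$ may depend on $(n,p,s,B)$.

\subsection{Upper bounds}

The results in this subsection use standard tools and set the targets for the lower bounds. The exponential moment calculation follows \citet{mmw}. Distribution-free Hellinger bounds of a similar kind are known for other estimators \citep{bc}.

\begin{thm}
\label{thm:upper}
Under \eqref{eq:standing}, uniformly over regular pairs,
\[
\E\int K(f_x^\star,f_x^n)\,Q_n(dx)\lesssim\eps_n^2,\qquad
\E\int H^2(f_x^\star,f_x^n)\,Q(dx)\lesssim\eps_n^2,
\]
and $r(f^n)\le2r_n^{\rm or}+Cn\eps_n^4$. There is also a predictor $\bar f$, not depending on $(Q,\beta^\star,s)$, with $r(\bar f)\le r^{\rm or}_{\lfloor n/2\rfloor}+C\eps_n^2$.
\end{thm}

\begin{proof}
Let $\mu=X\beta^\star$, let $P_S$ project onto the span of $X_S$, and set $d_S=\|(I-P_S)\mu\|$ and
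\[
U_S=\|z\|^2-\mathrm{RSS}_S=\|P_Sz\|^2-d_S^2-2z^\top(I-P_S)\mu.
\]
Since $P_Sz$ and $(I-P_S)z$ are independent given $X$, for $0\le\lambda<(1-\alpha)/2$ we have
\begin{equation}
\label{eq:mgf}
\E\bigl[e^{\alpha U_S/2+\lambda(d_S^2+\|P_Sz\|^2)}\mid X\bigr]
=(1-\alpha-2\lambda)^{-|S|/2}e^{-\{\alpha(1-\alpha)/2-\lambda\}d_S^2}.
\end{equation}
Take $\lambda=\min\{a/2,\alpha(1-\alpha)/4\}$, put $D_S=d_S^2+\|P_Sz\|^2+|S|\log p$, and define
\[
Y=w(S^\star)^{-1}\sum_Sw(S)e^{\alpha U_S/2+\lambda D_S}.
\]
Because $U_{S^\star}\ge0$, we have $Y\ge1/\pi^n(S^\star)\ge1$ and, by Jensen's inequality, $\lambda\sum_S\pi^n(S)D_S\le\log Y$. By \eqref{eq:mgf}, $\E Y\le w(S^\star)^{-1}\sum_j(Cp^{-a/2})^j\le p^{Cs}$. Markov's inequality then gives $\E(\log Y)^2\lesssim(s\log p)^2$.

Given $S$, the posterior mean of $\|X(\beta-\beta^\star)\|^2$ is $d_S^2+\|P_Sz\|^2+|S|/(\alpha+\gamma)\lesssim D_S$. Convexity of $K$ proves the first claim. Next, $H^2\{\nm(u,1),\nm(0,1)\}\le2\min(1,u^2)$. Convexity of $H^2$ and Proposition~\ref{prop:vc} in the appendix give
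\[
\int H^2(f_x^\star,f_x^n)\,Q(dx)\lesssim n^{-1}(\log Y+s\log p+V),\qquad \E V^2\lesssim1,
\]
which proves the second claim. Since $f_x^n\ge Y^{-1}f_x^n(\cdot\mid S^\star)$, Proposition~\ref{prop:kl} yields
\[
r(f^n)\le2r_n^{\rm or}+Cn^{-1}\E\{(1+\log Y)(\log Y+s\log p+V)\}\le2r_n^{\rm or}+Cn\eps_n^4.
\]
For $\bar f$, compute the densities $f^{\lfloor n/2\rfloor}(\cdot\mid S)$ from half of the sample. Combine them on the other half by Proposition~\ref{prop:mix}, with weights proportional to $w(S)$.
\end{proof}

\begin{prop}
\label{prop:bounded}
Assume \eqref{eq:standing} and let $L=s\log(pB)$. Then
\[
\inf_{\hat f}\R(\hat f)\lesssim L/n,\qquad \inf_\Pi\R(f^{\Pi,1})\lesssim\min\{L^2/n,\ \log(pB)\}.
\]
\end{prop}

\begin{proof}
Let $\mathcal G$ consist of the $s$-sparse vectors with entries in $(sn)^{-1}\mathbb Z\cap[-B,B]$. Then $\log|\mathcal G|\lesssim L$, and some $\beta^0\in\mathcal G$ has $|x^\top(\beta^0-\beta^\star)|\le1/n$ on $[-1,1]^p$. Proposition~\ref{prop:mix} gives the first claim.

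Now let $\Pi$ be uniform on $\mathcal G$. Write $\Lambda_\beta$ for the likelihood ratio of $\beta$ to $\beta^\star$, and $h_\beta^2=\int H^2\{f_x^\star,\nm(x^\top\beta,1)\}Q(dx)$. Then $\E\Lambda_\beta^{1/2}\le e^{-nh_\beta^2/2}$ and $\Pi_\D(\beta)\le(\Lambda_\beta/\Lambda_{\beta^0})^{1/2}$. Hence
\[
Y_1:=\sum_\beta\Pi_\D(\beta)e^{nh_\beta^2/2}\le\Lambda_{\beta^0}^{-1/2}\sum_\beta\Lambda_\beta^{1/2}e^{nh_\beta^2/2},\qquad
Y_2:=\frac1{\Pi_\D(\beta^0)}=\Lambda_{\beta^0}^{-1}\sum_\beta\Lambda_\beta.
\]
The two sums of likelihood ratios have mean at most $|\mathcal G|$, and $\E(\log\Lambda_{\beta^0})^2\lesssim1$. So $\E(\log Y_i)^2\lesssim L^2$. By convexity, the integrated squared Hellinger loss is at most $2n^{-1}\log Y_1$. Proposition~\ref{prop:kl}, applied with $Y_2$, gives the bound $L^2/n$.

Finally, take $\Pi=\nm_p(0,sB^2I)$. The posterior variance of $x^\top\beta$ is some $v\le psB^2$. As $\|\beta^\star\|^2\le sB^2$, the posterior mean of $x^\top\beta$ has squared bias and variance, given $X$, each at most $v$. The risk is therefore at most $\frac12\log(1+psB^2)+\frac12$.
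\end{proof}

\subsection{A lower bound for the empirical prior}

The term $n\eps_n^4$ in Theorem~\ref{thm:upper} came from a crude comparison of two losses. Nevertheless, it cannot be reduced.

\begin{thm}
\label{thm:eb}
Assume \eqref{eq:standing} and $p\ge s^{800}$. There is a pair $(Q,\beta^\star)$ with $|S^\star|=s$ such that
\[
r(f^n)\gtrsim n\eps_n^4=\frac{(s\log p)^2}{n}.
\]
Here $Q$ is a finite mixture of centered non-singular normal distributions with coordinate variances in $[1,10]$, and the active covariates are iid normal.
\end{thm}

We first describe the construction. Let $N=\lfloor p^{1/25}\rfloor$, so that $s\le N^{1/30}$. Start from a complete graph on $N$ vertices, the \emph{core}, and call $m=\lfloor\{N/(2s)\}^{1/2}\rfloor$ of its vertices \emph{ports}. Join each port to a new vertex $o$, the \emph{root}, by its own path of $\lceil s/3\rceil$ edges, called a \emph{tail}. To the incident vertex--edge pairs assign algebraically independent numbers $M_{ve}\in[1,2]$, and put $M_{ve}=0$ for all other pairs.

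Let $S^\star=\{1,\dots,s\}$ and allot one further covariate to each edge. These at most $N^2$ covariates are \emph{structured}. Define a random vector $x^0$ as follows. Its active and its unstructured coordinates are iid standard normal. Put $g_o=s^{-1/2}\sum_{j\le s}x_j^0$, and give every other vertex $v$ an independent standard normal $g_v$. For an edge $e=\{v,v'\}$, set
\[
x_e^0=M_{ve}g_v+M_{v'e}g_{v'}+b_eu_e.
\]
The $u_e$ are independent standard normals. The $b_e$ vanish on tails and are independent Bernoulli$(q)$ on the core, where $(1-q)^n=1/N$. An observation \emph{hits} $e$ if $b_e=1$ for that observation. Finally, $Q$ is the law of $x^0+\eta x'$, with $x'\sim\nm_p(0,I)$ independent and $0<\eta\le1$, and $\beta_j^\star=Bs^{-1/2}$ for $j\in S^\star$. We shall take $B$ large and $\eta$ small.

When $\eta=0$ the mean response is $Bg_o$, and a cycle through the root reproduces it as long as none of its edges is hit. Other edge sets may reproduce it by making hits cancel, and the next definition accounts for them. For an edge set $E$, let $\ex(E)$ be its number of edges minus its number of vertices. Call $E$ \emph{viable} if $|E|<s$ and
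\begin{enumerate}
\item[(i)] the root is a vertex of $E$, and all other vertices of $E$ have degree at least two;
\item[(ii)] no component of $E$ that avoids the root is a cycle;
\item[(iii)] at most $\ex(E)$ of the first $n$ observations hit $E$.
\end{enumerate}
A \emph{loop} consists of two tails and a core path between their ports, where this path has between $s/20$ and $s/10$ edges and visits no other port. Thus a loop has at most $0.8s$ edges. Let $\Omega$ be the event that there is exactly one viable set, that it is a loop $E^\circ$, and that the new observation hits it. This event does not depend on $(B,\eta)$. A superscript $+$ marks quantities computed from all $n+1$ observations. The following lemmas are proved in the appendix.

\begin{lem}
\label{lem:count}
$\prob(\Omega)\gtrsim\eps_n^2$.
\end{lem}

\begin{lem}
\label{lem:span}
Almost surely on $\Omega$, the following hold as $\eta\downarrow0$. First, $d_{E^\circ}\to0$. Second, if $|S|\le n$ and $S$ has fewer than $s$ structured members, then $d_S^+\to B\delta_S$ for some $\delta_S>0$ not depending on $B$.
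\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:eb}]
Since $Q$ has a density, all configurations of size at most $n$ have full rank. The least squares updating formula is
\[
\mathrm{RSS}_S^+-\mathrm{RSS}_S=\frac{(\tilde y-\tilde x_S^\top\hat\beta_S)^2}{1+\ell_S(\tilde x)}.
\]
The variance in \eqref{eq:pred} lies between $1$ and $\{1+\ell_S(\tilde x)\}/\alpha$. Therefore
\[
\sqrt{2\pi}\,f_{\tilde x}^n(\tilde y\mid S)\le e^{-\alpha(\mathrm{RSS}^+_S-\mathrm{RSS}_S)/2},
\qquad
\sqrt{2\pi}\,f_{\tilde x}^n(\tilde y)\le\frac{\sum_{|S|\le n}w(S)e^{\alpha U_S^+/2}}{\sum_{|S|\le n}w(S)e^{\alpha U_S/2}}.
\]
On $\Omega$, keep only the term $S=E^\circ$ in the denominator. Take logarithms and average over the errors, treating the numerator by Jensen's inequality and \eqref{eq:mgf} with $\lambda=0$. This gives
\begin{align*}
\E\{K(f_{\tilde x}^\star,f_{\tilde x}^n)\mid X^+\}\ge{}&-\tfrac12+\log w(E^\circ)-\tfrac\alpha2d_{E^\circ}^2\\
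&-\log\sum_{|S|\le n}w(S)(1-\alpha)^{-|S|/2}e^{-\alpha(1-\alpha)(d_S^+)^2/2}.
\end{align*}
With $n$ fixed, let $\eta\downarrow0$ and then $B\to\infty$. By Lemma~\ref{lem:span}, only configurations with at least $s$ structured members can remain in the sum. Among configurations of size $j$, these form a fraction at most $\binom js(N^2/p)^s\le2^jp^{-0.92s}$. Their total contribution is at most
\[
p^{-0.92s}\sum_{j\ge s}(Cp^{-a})^j\le C^sp^{-(0.92+a)s}.
\]
On the other hand, $w(E^\circ)\ge C^{-s}p^{-0.8(1+a)s}$. So on $\Omega$ the iterated lower limit of the conditional risk is at least $0.12\,s\log p-Cs\ge0.1\,s\log p$. The loss is non-negative, and two applications of Fatou's lemma give
\[
\liminf_{B\to\infty}\ \liminf_{\eta\downarrow0}\ r(f^n)\ge0.1\,(s\log p)\,\prob(\Omega).
\]
By Lemma~\ref{lem:count}, some finite $B$ and positive $\eta$ prove the theorem.
\end{proof}

Together with Theorem~\ref{thm:upper} and the bound on the oracle risk, this settles the rate.

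\begin{cor}
\label{cor:eb}
Assume \eqref{eq:standing} and $p\ge s^{800}$. Over all pairs with $|S^\star|\le s$ and $x_{S^\star}$ centered non-singular Gaussian,
\[
\sup r(f^n)\asymp\frac{(s\log p)^2}{n},\qquad \sup r(\bar f)\lesssim\frac{s\log p}{n}.
\]
In particular, $\sup r(f^n)\to0$ if and only if $s\log p=o(\sqrt n)$.
\end{cor}

For example, \citet{mt} discuss the case where $s$ is a power of $\log n$ and $\log p\asymp n^b$ with $b<1$. The condition $p\ge s^{800}$ is then automatic. Their Hellinger risk tends to zero for every such $b$, while the worst-case risk in Corollary~\ref{cor:eb} diverges as soon as $b\ge1/2$.

\subsection{A lower bound for every data-free prior}

The preceding proof used the explicit weights $w(S)$. A general prior need not be sparse or exchangeable, and it could reserve mass for dense vectors as insurance against a surprising response. The next theorem shows that no such choice restores the rate.

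\begin{thm}
\label{thm:all}
Fix $\theta\in(0,1/3)$. Assume \eqref{eq:standing}, $p\ge n^2$ and $B\ge n^{10}$. There is $G>0$, depending only on $\theta$, such that for all large $n$,
\[
\inf_\Pi\ \inf_{1/n\le\alpha\le1}\R(f^{\Pi,\alpha})\ge G\,(\log B)\min\Bigl\{1,\ \frac{s\min(s,n^\theta)\log n}{n}\Bigr\},
\]
where $\Pi$ ranges over all probability measures on $\RR^p$.
\end{thm}

Fix $(\Pi,\alpha)$ and abbreviate $\R=\R(f^{\Pi,\alpha})$. Write $K(x\mid\D)$ for the loss at $x$ of the predictive density formed from a data set $\D$ of any size. Adding an observation $(x,y)$ multiplies $W(\D)$ by a factor between $\sqrt{2\pi}f_x^{\Pi,\alpha}(y)$ and $1$, because $\alpha\le1$. Thus $W$ never increases and, for $y\sim f_x^\star$,
\begin{equation}
\label{eq:step}
\E_y\log\frac{W(\D)}{W(\D\cup\{(x,y)\})}\le K(x\mid\D)+\tfrac12.
\end{equation}
It is convenient to work with a Poisson number of observations.

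\begin{lem}
\label{lem:poisson}
Let $|S^\star|\le s$ and $\|\beta^\star\|_\infty\le B$. Let the rows of $\D$ form a Poisson process with finite non-zero intensity measure $\nu$ on $[-1,1]^p$, with responses from \eqref{eq:reg}. Then
\begin{align}
\E\Bigl[1\{|\D|\le n\}\int K(x\mid\D)\,\nu(dx)\Bigr]&\le(n+1)\R,\label{eq:poi1}\\
\E\bigl[1\{|\D|\le n\}\log\{1/W(\D)\}\bigr]&\le n\{e(n+1)\R+\tfrac12\}.\label{eq:poi2}
\end{align}
\end{lem}

\begin{proof}
Write $\nu=\lambda Q$ with $Q$ a probability measure, and let $r_i$ be the risk under $Q$ with $i$ observations. A zero row leaves the posterior unchanged. Applying the definition of $\R$ to $tQ+(1-t)\delta_0$ therefore gives
\[
t\sum_{i=0}^n\mathsf{Bin}(i\mid n,t)\,r_i\le\R,\qquad0<t\le1.
\]
Let $T$ be the $(n+1)$st arrival time of a unit-rate Poisson process. For $i\le n$, we have $\mathsf{Poi}(i\mid\lambda)=\E[1\{T>\lambda\}\mathsf{Bin}(i\mid n,\lambda/T)]$. Hence
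\[
\lambda\sum_{i\le n}\mathsf{Poi}(i\mid\lambda)\,r_i\le\R\,\E T=(n+1)\R,
\]
which is \eqref{eq:poi1}. This holds for every $\lambda>0$. Taking $\lambda=i+1$ and using Stirling's inequality gives $r_i\le e(n+1)\R$ for $i\le n$. Summing \eqref{eq:step}, starting from $W(\emptyset)=1$, proves \eqref{eq:poi2}.
\end{proof}

In the proof of the theorem, either of two paths can explain the data. Small risk forces the posterior to keep some weight on each. We then tie one path to many randomly chosen coefficients with random values, which no prior can anticipate.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
We may assume $\R\le\log B$. All $o(1)$ terms below are uniform in $(\Pi,\alpha)$. The notation of the previous construction is discarded. Put $\delta=(1-3\theta)/3$ and
\[
k=\lfloor\min(s/2,n^\theta)\rfloor,\quad N=\lceil n^{1-2\delta}\rceil,\quad
\rho=\frac{1-1/k}{N},\quad\kappa=\delta\log n,\quad\tau=B^{1/4}.
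\]
Then $k^3=o(N)$, $e^\kappa\rho\le1$ and $Ne^\kappa\log n=o(n)$.

\medskip\noindent\emph{Step 1: a random network.}
On $N$ vertices, fix disjoint sets $A$ and $A'$, each of size $h=\lfloor(N/k)^{1/2}/6\rfloor$. Make each pair of vertices an edge independently with probability $e^\kappa\rho$, and give each edge an independent $\mathsf{Poi}(\kappa)$ number of \emph{tests}. An edge with no tests is \emph{live}, so pairs are live independently with probability $\rho$. We call this a \emph{free} network.

A \emph{route} is a path in the complete graph from $A$ to $A'$, with between $k/2$ and $k$ edges and no interior vertex in $A\cup A'$. There are $\{1+o(1)\}h^2N^{l-1}$ routes of length $l$, uniformly in this range. Hence
\[
\omega:=\sum_{\text{routes }P}\rho^{|P|}\asymp h^2k/N\asymp1.
\]
Fix a constant $\zeta>0$ with $10\zeta\le\omega$ for all large $n$.

A route is \emph{vital} if it is live and deleting any one of its edges separates $A$ from $A'$ in the live graph. At most one route is vital. Suppose that $P$ is live but not vital, and let $T$ consist of $A$, $A'$ and the vertices of $P$. Then some live path with no edge in $P$ joins two distinct vertices of $T$. Since $|T|\le3h$, the probability of this, given that $P$ is live, is at most
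\[
\tfrac12(3h)^2\sum_{l\ge1}N^{l-1}\rho^l\le\frac{9h^2k}{2N}\le\frac18.
\]

To obtain a \emph{planted} network, choose a route $P$ with probability $\rho^{|P|}/\omega$, include its edges with no tests, and treat all other pairs as before. Planting $P$ is the same as conditioning a free network on $P$ being live. So the planted route is vital with probability at least $7/8$, and for any event $\mathcal B$ concerning the edges and tests,
\begin{equation}
\label{eq:plant}
\prob_{\rm planted}(\mathcal B,\text{ the planted route is vital})=\omega^{-1}\prob_{\rm free}(\mathcal B,\text{ some route is vital}).
\end{equation}
The identity remains true if $\mathcal B$ involves further variables whose conditional law, given the edges and tests, is the same in both cases.

\medskip\noindent\emph{Step 2: three data sets.}
Take two independent networks, each either free or planted. Orient all vertex pairs and assign to each its own coordinate of $\beta$. At least $p/2$ coordinates are left, and we call them \emph{spare}. View $\beta_e$ as a flow along the edge $e$. Let $\dv_v(\beta)$ be the net flow out of $v$ along the edges present, and let $\varphi_i(\beta)=\sum_{v\in A}\dv_v(\beta)$ in network $i$.

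We identify a row $x$ with the linear form $\beta\mapsto x^\top\beta$. Given the edge sets and any planted routes, the data set $\D_0$ contains independent Poisson numbers of the following rows.
\begin{center}
\begin{tabular}{lll}
\hline
Row & Intensity & Mean response\\
\hline
$\dv_v$, for $v\notin A\cup A'$ in either network & $2\log n$ each & $0$\\
$\varphi_1+\varphi_2$ & $2\log n$ & $B$\\
$\beta_e$, for each edge not on a planted route & $\kappa$ each & $0$\\
$\beta_j$, with $j$ uniform on the spare coordinates & $n/2$ in total & $0$\\
\hline
\end{tabular}
\end{center}
The rows of the third kind are the tests of Step~1. All responses have independent standard normal errors.

Independently, draw $J\sim\mathsf{Poi}(s/4)$, uniform spare coordinates $j_1,\dots,j_J$, and uniform numbers $\xi_1,\dots,\xi_J\in[0,1]$. Form $\D_1$ by adding the rows $\beta_{j_1},\dots,\beta_{j_J}$ to $\D_0$. Form $\D_2$ by adding instead a $\mathsf{Poi}(1)$ number of copies of each \emph{link}
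\[
\frac{\beta_{j_l}-\xi_l\varphi_1(\beta)}{3n\tau},\qquad l=1,\dots,J.
\]
All added rows have mean response zero. Every row lies in $[-1,1]^p$. With probability $1-o(1)$, each data set has size at most $n$ and contains every row of the first two kinds.

These data sets arise from sparse regression models in two ways.

In \emph{Case 1}, network~1 is free and network~2 is planted. Let $\beta^\star$ be the flow of size $B$ along the planted route. Given the edge sets and this route, $\D_1$ is a sample of the kind in Lemma~\ref{lem:poisson}.

In \emph{Case 2}, network~2 is free and network~1 is planted. Let $\beta^\star$ be the flow of size $B$ along the planted route, together with $\beta^\star_{j_l}=\xi_lB$. Condition also on the pairs $(j_l,\xi_l)$. If $J\le s/2$ and the $j_l$ are distinct, then $\beta^\star$ is well defined and $s$-sparse. In that event $\D_2$ coincides with a sample of the kind in Lemma~\ref{lem:poisson}, unless a spare row of $\D_0$ falls on some $j_l$. These exceptions have total probability $o(1)+O(sn/p)=o(1)$.

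\medskip\noindent\emph{Step 3: consequences of small risk.}
Define $\Lambda=2(n+1)\R/(\zeta k\kappa)$ and
\[
F_1=\{\beta:|\varphi_1(\beta)|\le2n\tau,\ |\beta_{j_l}|\le\tau\text{ for all }l\},\qquad
F_2=\{\beta:\varphi_1(\beta)\ge B/2\}.
\]
We claim that in Case~$i$, outside an event of probability $\zeta+o(1)$,
\begin{equation}
\label{eq:balance}
\text{network $i$ has a vital route}\quad\Longrightarrow\quad W(\D_i;F_i)\ge e^{-\Lambda-1}W(\D_i).
\end{equation}

Let $F$ be the set of $\beta$ with $|x^\top(\beta-\beta^\star)|\le\tau$ for every row $x$ of $\D_i$. With probability $1-o(1)$, all errors are at most $\tau/2$ in absolute value and, by \eqref{eq:poi2}, $\log\{1/W(\D_i)\}\le n^3\log B$. Since $\alpha\tau^2\ge B^{0.4}$ and $n^3\le B^{0.3}$, we then have
\[
\Pi_{\D_i}(F^c)\le\exp(-\alpha\tau^2/8+n^3\log B)\le\exp(-B^{0.4}/16).
\]
Write $K_e$ for the loss at the row $\beta_e$. By \eqref{eq:poi1} and Markov's inequality, outside probability $\zeta+o(1)$, the sum of $\kappa K_e$ over the edges of the free network is at most $(n+1)\R/\zeta$. A vital route has at least $k/2$ edges, so one of them satisfies $K_e\le\Lambda$. As $\beta_e^\star=0$, Jensen's inequality gives
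\[
K_e\ge-\tfrac12-\log\int e^{-\beta_e^2/4}\,\Pi_{\D_i}(d\beta).
\]
Because $\Lambda=O(n\log B)=o(B^{0.4})$, it follows that
\[
\Pi_{\D_i}(F\cap\{|\beta_e|\le\tau\})\ge e^{-\Lambda-1/2}-e^{-\tau^2/4}-\Pi_{\D_i}(F^c)\ge e^{-\Lambda-1}.
\]

It remains to show that $F\cap\{|\beta_e|\le\tau\}\subseteq F_i$. Let $U$ be the set of vertices of network $i$ reachable from $A$ by live edges other than $e$. Then $U\cap A'=\emptyset$, and
\[
\varphi_i(\beta)+\sum_{v\in U\setminus A}\dv_v(\beta)=\sum_{e'\text{ between }U\text{ and }U^c}\pm\beta_{e'}.
\]
Up to sign, every term in the two sums other than $\beta_e$ is an observed row with mean response zero. So $|\varphi_i|\le(n+1)\tau$ on the set in question. For $i=1$ this proves the inclusion, since the $\beta_{j_l}$ are rows of $\D_1$. For $i=2$, use also $|\varphi_1+\varphi_2-B|\le\tau$. This proves \eqref{eq:balance}.

We need one more consequence in Case~1. Pass from $\D_0$ to $\D_1$ by adding spare rows at unit rate for a time $s/4$. At each time the spare rows have total intensity at least $n/2$. By \eqref{eq:poi1}, the loss at a uniform spare row, multiplied by the indicator that the current sample has size at most $n$, has mean at most $3\R$. Integrating \eqref{eq:step} over time gives
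\[
\E\Bigl[1\{|\D_1|\le n\}\log\frac{W(\D_0)}{W(\D_1)}\Bigr]\le\frac s4\Bigl(3\R+\frac12\Bigr).
\]
The logarithm is non-negative. Hence, outside probability $\zeta+o(1)$,
\begin{equation}
\label{eq:spare}
W(\D_1)\ge e^{-s(\R+1)/\zeta}\,W(\D_0).
\end{equation}

\medskip\noindent\emph{Step 4: the effect of the links.}
From now on, let both networks be planted. On $F_1$ each link has absolute value at most one, so a link observation with response $z$ contributes a factor at least $e^{-1-z^2}$. The sum of $1+z^2$ over these observations has mean $s/2$ and variance $O(s)$. Thus, with probability $1-o(1)$,
\begin{equation}
\label{eq:link1}
W(\D_2)\ge e^{-s}W(\D_0;F_1)\ge e^{-s}W(\D_1;F_1).
\end{equation}
For $\beta\in F_2$ and any real $z$, on the other hand,
\[
\int_0^1\exp\Bigl\{-\frac\alpha2\Bigl(z-\frac{\beta_{j_l}-\xi\varphi_1(\beta)}{3n\tau}\Bigr)^2\Bigr\}d\xi
\le\frac{6\sqrt{2\pi}\,n\tau}{\sqrt\alpha\,B}\le B^{-1/2}.
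\]
The number of links observed at least once is Poisson with mean $(1-e^{-1})s/4$, so it exceeds $s/8$ with probability $1-o(1)$. The $\xi_l$ are independent of $\D_0$, of the $j_l$, and of the link counts and responses. Keep one observation of each observed link, integrate over the $\xi_l$, and apply Markov's inequality. With probability $1-o(1)$,
\begin{equation}
\label{eq:link2}
W(\D_2;F_2)\le e^sB^{-s/16}\,W(\D_0).
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
Both planted routes are vital with probability at least $3/4$. Apply \eqref{eq:plant} to each network in turn. The probability that both are vital and one of the inequalities in \eqref{eq:balance} or \eqref{eq:spare} fails is at most $\{3\zeta+o(1)\}/\omega\le0.3+o(1)$. So there is an outcome at which all the inequalities \eqref{eq:balance}--\eqref{eq:link2} hold. At that outcome,
\[
e^{-s-\Lambda-1-s(\R+1)/\zeta}\le\frac{W(\D_2)}{W(\D_0)}\le e^{s+\Lambda+1}B^{-s/16}.
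\]
Take logarithms and divide by $s$. Since $\log B\to\infty$, we obtain
\[
\log B\lesssim\R\Bigl(1+\frac{n}{sk\kappa}\Bigr),
\]
which is the assertion.
\end{proof}

Combining Theorem~\ref{thm:all} with Proposition~\ref{prop:bounded} identifies the best rate that any prior can achieve, in two ranges of sparsity.

\begin{cor}
\label{cor:all}
Fix $\theta\in(0,1/3)$ and $b\ge10$. Assume \eqref{eq:standing}, $n^2\le p\le n^b$ and $n^{10}\le B\le n^b$. Then $\inf_{\hat f}\R(\hat f)\lesssim n^{-1}s\log p\to0$, whereas
\[
\inf_\Pi\ \inf_{1/n\le\alpha\le1}\R(f^{\Pi,\alpha})\asymp
\begin{cases}
n^{-1}(s\log p)^2,& s\le n^\theta,\\
\log n,& s\ge n^{1-\theta}.
\end{cases}
\]
The same holds with $\alpha$ fixed at $1$.
\end{cor}

To put the second case in perspective, the density $\nm(0,1+s^2B^2)$ ignores the data and has worst-case risk $O(\log n)$. No posterior predictive from a proper data-free prior improves on that order, although the model is correctly specified and uniformly consistent prediction is possible.

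\section{Discussion}
\label{S:discuss}

The in-sample Hellinger guarantee of \citet{mt} extends to new covariates, and it extends to logarithmic loss, but the two extensions cannot be combined at the same rate. The two losses differ because of rare events. In Theorem~\ref{thm:eb}, the predictive density is badly wrong on an event of probability of order $\eps_n^2$. Hellinger loss charges a constant for this, while logarithmic loss charges $s\log p$.

A joint prior under which $Q$ and $\beta$ are independent leads to the predictive density $f^{\Pi,1}$, so Theorem~\ref{thm:all} also covers a Bayesian who models the covariates separately. In this respect it resembles the example of \citet{rr}, in which methods that ignore an ancillary part of the likelihood fail to be uniformly consistent. Here the failure occurs for prediction in a linear model, and the successful competitor does not need to know $Q$.

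These are worst-case results. The covariate distributions are constructed for the purpose and the signals are large, so nothing here conflicts with good performance under well-conditioned Gaussian designs. The exponents $800$ and $10$ have not been optimized. Two questions remain open. For $s$ between $n^{1/3}$ and $n^{2/3}$, Theorem~\ref{thm:all} shows that every prior loses a polynomial factor, but it does not match Proposition~\ref{prop:bounded}. Also, among priors that depend on the data we have treated only the empirical prior, and a different dependence on $X$ might restore the rate $\eps_n^2$.

\appendix

\section{Technical details}
\label{S:app}

\subsection{Summary of standard results}

The first result is the risk bound for the progressive mixture rule \citep{barron,yang,catoni}. It follows from the chain rule and the convexity of $K$.

\begin{prop}
\label{prop:mix}
Let $g_1,\dots,g_J$ be fixed conditional densities, with positive prior probabilities $\omega_1,\dots,\omega_J$. Given $m$ iid observations, average the $m+1$ Bayes predictive densities based on the first $0,1,\dots,m$ of them. This average has risk at most $\min_j\{r(g_j)+(m+1)^{-1}\log(1/\omega_j)\}$.
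\end{prop}

\begin{prop}
\label{prop:vc}
Let $p\ge n\ge2$. For every $Q$ there is a random variable $V\ge0$, with $\prob(V>v)\le4e^{-v}$, such that simultaneously for all $b\in\RR^p$,
\[
\int\min\{1,(x^\top b)^2\}\,Q(dx)\le2n^{-1}\|Xb\|^2+Cn^{-1}(\|b\|_0\log p+V).
\]
\end{prop}

\begin{proof}
We use the relative Vapnik--Chervonenkis inequality \citep{ast}. If a class of sets picks out at most $M$ subsets of any $2n$ points, then with probability at least $1-4Me^{-nt^2/4}$ all its members satisfy $Q(A)-Q_n(A)\le tQ(A)^{1/2}$, and hence $Q(A)\le2Q_n(A)+t^2$. For the sets $\{x:|x^\top b|>1\}$ with $\|b\|_0\le j$, Sauer's lemma gives $M\le\{p(4n+1)\}^j$. Take $nt^2/4=j\log\{2p(4n+1)\}+v$ and a union bound over $j\ge1$. Then apply the resulting inequality to $b/\sqrt u$ and integrate over $u\in(0,1)$.
\end{proof}

The last result is a variant of the comparison in \citet[Lemma~5]{bm}. That comparison is also used for aggregation by \citet{compton}.

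\begin{prop}
\label{prop:kl}
If $f^\star,f,g$ are densities and $f\ge g/Y$ for some $Y\ge1$, then
\[
K(f^\star,f)\le C(1+\log Y)H^2(f^\star,f)+2K(f^\star,g).
\]
\end{prop}

\begin{proof}
Write $K(f^\star,f)=\int\psi(f^\star,f)$, where $\psi(u,v)=u\log(u/v)-u+v\ge0$. By homogeneity, and by the behavior as $u/v$ tends to $0$, $1$ and $\infty$,
\[
\psi(u,v)\le C\{1+\log_+(u/v)\}(\sqrt u-\sqrt v)^2.
\]
This handles the region where $f^\star\le e^2\max(f,g)$, since there $f^\star/f\le e^2Y$. Elsewhere, $\psi(f^\star,f)\le f^\star\log Y+f^\star\log(f^\star/g)$, while $f^\star\le3(\sqrt{f^\star}-\sqrt f)^2$ and $f^\star\log(f^\star/g)\le2\psi(f^\star,g)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:count}}

Fix a loop $E^\circ$ whose core path $P$ has $l$ edges. It is viable exactly when none of the first $n$ observations hits it, which has probability $N^{-l}$. Condition on this event. We show that the expected number of other viable sets is at most $1/2$.

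Let $E\ne E^\circ$ satisfy (i), (ii) and $|E|<s$. By (i), it contains each tail wholly or not at all, and so it contains one or two tails. Let $F$ be the set of its core edges outside $P$. Since the only ports on $P$ are its ends, $F=\emptyset$ would force $E=E^\circ$. So $F$ is non-empty. The number of the first $n$ observations that hit $F$ is $\mathsf{Bin}(n,t)$, where $1-t=N^{-|F|/n}$. By \eqref{eq:standing}, $nt/(1-t)\le2s\log N$. The conditional probability that $E$ is viable is therefore at most
\begin{equation}
\label{eq:viable}
N^{-|F|}\,\Gamma^{\ex(E)},\qquad\Gamma=1+2s\log N.
\end{equation}

Mark three kinds of vertices of $F$: those on $P$; the ports off $P$ whose tails lie in $E$, of which there are $i\le2$; and the remaining vertices of degree at least three in $F$, of which there are $j$. Unmarked vertices have degree two, and by (ii) every component of $F$ has a marked vertex. So $F$ splits at the marked vertices into $u\ge1$ paths, possibly closed. Counting the ends of these paths gives $2u\ge3j+i$, with strict inequality if $F$ meets $P$. Put
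\[
\Delta=2u-2j-i\ge j.
\]
Deleting the edges and interior vertices of the $u$ paths from $E$ leaves a graph with at most one cycle. Hence $\ex(E)\le u$.

If $\Delta=0$, then $j=0$, $i=2$ and $u=1$, and $F$ is a path between two ports that avoids $P$. In that case $E$ consists of $F$ and the two tails, and $\ex(E)=0$. The sum of \eqref{eq:viable} over these sets is at most $\binom m2s/N\le1/4$.

If $\Delta\ge1$, then $u=(\Delta+2j+i)/2\le3\Delta$. For given $(\Delta,i,j)$ we specify $E$ in three stages.
\begin{itemize}
\item The marked vertices off $P$ are chosen in at most $m^iN^j\le N^{i/2+j}$ ways.
\item Each of the $u$ paths has at most $(2s)^2$ choices of ends, $s$ choices of length $l'$, and $N^{l'-1}$ choices of interior vertices. It contributes $N^{-l'}$ to \eqref{eq:viable}.
\item The root and the ends of these paths cut $E^\circ$ into at most $2u+1$ arcs, each wholly inside or outside $E$. This gives at most $8^u$ choices.
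\end{itemize}
The sum of \eqref{eq:viable} over these sets is at most
\[
N^{i/2+j-u}(32s^3\Gamma)^u\le\bigl\{N^{-1/2}(32s^3\Gamma)^3\bigr\}^\Delta.
\]
The quantity in braces tends to zero, because $s\le N^{1/30}$. There are at most $3(\Delta+1)$ pairs $(i,j)$ for each $\Delta$, so the total over $\Delta\ge1$ is $o(1)$.

Thus $E^\circ$ is the only viable set with probability at least $N^{-l}/2$. Independently, the new observation hits it with probability $1-N^{-l/n}\gtrsim\eps_n^2$. These events are disjoint for different loops. There are $\{1+o(1)\}\binom m2N^{l-1}$ loops with core length $l$, uniformly for $s/20\le l\le s/10$. Summing gives $\prob(\Omega)\gtrsim(m^2s/N)\,\eps_n^2\asymp\eps_n^2$. \qed

\subsection{Proof of Lemma~\ref{lem:span}}

First let $\eta=0$. Let $T$ be the $(n+1)\times p$ matrix of the terms $b_eu_e$, with zeros in the columns that do not correspond to edges. Almost surely, the non-zero entries of $M$ and $T$ are algebraically independent. So a family of edge columns of the stacked matrix $\binom MT$, or of $M$ alone, is linearly independent whenever its columns can be matched to distinct rows through non-zero entries \citep{edmonds}. Indeed, the corresponding minor is a non-zero integer polynomial in those entries. The same holds if the family also includes the unit vector $1_o$ of the root row.

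In particular, the square block of $M$ belonging to a cycle is non-singular. The first $n$ observations do not hit $E^\circ$, so $X_{E^\circ}$ is such a block multiplied on the left by the Gaussian matrix of the variables $g_v$ on the cycle. Hence $X_{E^\circ}$ has full column rank. Its span contains $\mu$, because the cycle passes through the root. The first assertion follows by continuity in $\eta$.

Now fix $S$ as in the second assertion, still with $\eta=0$. Write $X^+=\Xi A+T$, where $A$ is deterministic and $\Xi$ is the standard Gaussian matrix containing the active covariates, the unstructured covariates and the $g_v$ with $v\ne o$. The space $\mathcal V=\RR^S+\RR\beta^\star$ has dimension at most $n+1$. On $\mathcal V\cap\ker A$ we have $X^+=T$. Given $T$, the images under $X^+$ of a basis for a complement of this subspace in $\mathcal V$ have a joint density. So, almost surely,
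\[
\mathcal V\cap\ker X^+=\mathcal V\cap\ker A\cap\ker T.
\]

Suppose that $X^+\beta=\mu^+$ for some $\beta$ supported on $S$. Then $T\beta=0$ and $A(\beta-\beta^\star)=0$. The second identity gives $\sum_eM_{ve}\beta_e=0$ for $v\ne o$, and
\[
\beta_j+s^{-1/2}\Bigl(\sum_eM_{oe}\beta_e-B\Bigr)=0,\qquad j\in S^\star.
\]
Since $S$ omits some member of $S^\star$, we get $\sum_eM_{oe}\beta_e=B$. So $1_o$ is spanned by fewer than $s$ edge columns of $\binom MT$.

Let $E$ be a minimal edge set with this property. All coefficients in the representation of $1_o$ are non-zero. This gives (i), and also (ii) because cycle blocks are non-singular. The columns of $E$ together with $1_o$ are dependent, so they cannot be matched to distinct rows. By Hall's theorem, some subfamily is supported on fewer rows than it has members. That subfamily is dependent, and by minimality it is the whole family. Consequently at most $\ex(E)$ of the $n+1$ observations hit $E$. Then $E$ is viable, so $E=E^\circ$. But $\ex(E^\circ)=0$ and the new observation hits $E^\circ$, a contradiction. Hence $\mu^+$ is not in the span of $X_S^+$ when $\eta=0$.

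Finally, write $X_S^+(\eta)=X_S^+(0)+\eta\Xi'$, with $\Xi'$ an independent standard Gaussian matrix. Choose a basis $v_1,\dots,v_{|S|}$ of $\RR^S$ whose first $i$ members span $\ker X_S^+(0)$. For $\eta>0$, the span of $X_S^+(\eta)$ is generated by $\Xi'v_1,\dots,\Xi'v_i$ and the vectors $X_S^+(\eta)v_j$ with $j>i$. These vectors converge as $\eta\downarrow0$. Since $|S|+1\le n+1$, their limits and $\mu^+(0)$ are almost surely linearly independent. So $d_S^+$ converges to a positive limit, and this limit is proportional to $B$. \qed

\end{document}
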